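\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Dnd}{D_{\mathrm{nd}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}_+}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
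\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fsl}{\mathfrak{sl}}

\begin{document}

\title{A Stein's lemma for quantum non-demolition hypothesis testing\\ and application to classical-quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rouz\'e and Datta proposed to discriminate two quantum states with probes that leave either state unchanged. For one copy of a generic pair, such probes learn nothing. We solve the many-copy problem for arbitrary faithful states $\rho,\sigma$ in finite dimension. The Stein exponent is $\min_{U\in K}D(\rho\|U\sigma U^*)$, where $K$ is a compact group built from the commutators of $\log\rho$ and $\log\sigma$. For generic pairs this is the relative entropy of the ordered spectra. Our main result is that the exponent stays the same, with an exponential strong converse, when the state after the measurement need only be dominated by $R_n$ times the original state, for any subexponential $R_n$. For noncommuting states, any exponential growth of $R_n$ increases the exponent. The proof combines complex interpolation with the holonomy of the cone of positive matrices. For exact non-demolition we also find the Hoeffding exponent and the second order term, which need not be Gaussian. Finally, we compute the capacity of a generic classical-quantum channel with faithful outputs when the decoder must preserve the codeword states exactly.
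\end{abstract}

\section{Introduction}

\subsection*{Non-demolition hypothesis testing}

In binary quantum hypothesis testing one receives $n$ systems in the state $\rho_n:=\rho^{\otimes n}$ or $\sigma_n:=\sigma^{\otimes n}$ and has to decide which. If the type I error is at most $\varepsilon\in(0,1)$, the optimal type II error decays at the rate $D(\rho\|\sigma):=\tr\rho(\log\rho-\log\sigma)$. This is the quantum Stein lemma \cite{HP91,ON00}. Its second order \cite{L14,TH13}, moderate deviation \cite{CH17,CTT17} and finite blocklength \cite{AMV12,RD} refinements are known. None of these results restricts what the measurement does to the systems.

In the last section of \cite{RD}, Rouz\'e and Datta introduced \emph{quantum non-demolition hypothesis testing}. A single system interacts with a sequence of probes, the interaction must preserve both $\rho$ and $\sigma$, and only the probes are measured. The joint state of the probes is the output of a channel applied to one copy, so for faithful states the type II error stays bounded away from zero however many probes are used. For a generic pair the probes carry no information at all (see Example~\ref{ex:generic}). We therefore ask: \emph{what Stein exponent can be achieved if $n$ systems are probed jointly, and does the answer survive when the states are not preserved exactly?}

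Throughout, $\rho$ and $\sigma$ are faithful states on $\cH=\mathbb{C}^d$, $d\ge2$. The probing is described by an \emph{instrument}, that is, completely positive maps $\Lambda_0,\Lambda_1$ on $\cB(\cH^{\otimes n})$ whose sum $\Lambda$ preserves the trace. Its type I and type II errors are
\[
\alpha:=\tr\Lambda_1(\rho_n),\qquad \beta:=\tr\Lambda_0(\sigma_n).
\]
We measure disturbance by an operator inequality of the kind used in \cite{RD} to measure correlations. For $R\ge1$, the instrument is \emph{$R$-non-demolition} if
\begin{equation}\label{eq:nd}
\Lambda(\rho_n)\le R\,\rho_n\qquad\text{and}\qquad\Lambda(\sigma_n)\le R\,\sigma_n .
\end{equation}
For $R=1$ both inequalities are equalities, which is the condition of \cite{RD}. We call this case \emph{exact}. Let $\beta_n^R(\varepsilon)$ be the least $\beta$ among $R$-non-demolition instruments with $\alpha\le\varepsilon$.

\subsection*{Information, disturbance and symmetry}

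The channels that fix a given family of states were described by Koashi and Imoto \cite{KI02} (see also \cite{Lin99,HJPW04}). Their theorem reduces the exact problem to one in which the test is invariant under a group. Testing under a prescribed symmetry was studied by Hiai, Mosonyi and Hayashi \cite{HMH09}, who expressed the Stein exponent as a regularized relative entropy and bounded it above by the minimum of $D$ over the group orbit. Hayashi and Cheng \cite{HC26} recently proved a fixed-error Stein theorem for covariant measurements. For the full unitary group, the relevant measurement is that of the Young diagram in the Schur--Weyl decomposition, known from spectrum estimation \cite{KW01} and universal source coding \cite{HM02}. Our treatment of $R=1$ builds on this circle of ideas.

For $R>1$ the test need not have any symmetry. Nor is the instrument close to an exact one, so continuity estimates such as \cite{KSW08} do not apply. For instance, a subexponential $R$ allows one to measure and replace any $o(n)$ of the systems. This discriminates any two distinct states with vanishing errors, including pairs about which exact instruments learn nothing. The gentle measurements of \cite{AR19,BJS25} obey a different constraint, which bounds the trace distance conditionally on each outcome. To our knowledge, error exponents under \eqref{eq:nd} have not been studied.

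\subsection*{Our contribution}

\subsubsection*{The non-demolition Stein exponent}

Let $K$ be the compact group generated by the unitaries $\e^{uZ}$, where $u\in\mathbb{R}$ and $Z$ is an iterated commutator of even length in $\log\rho$ and $\log\sigma$. Define
\begin{equation}\label{eq:Dnd}
\Dnd\equiv\Dnd(\rho\|\sigma):=\min_{U\in K}D(\rho\|U\sigma U^*).
\end{equation}
We prove that for every $E>\Dnd$ there is a $t\in(0,1)$, depending only on $\rho,\sigma,E$, such that every $R$-non-demolition instrument, at every blocklength, satisfies
\begin{equation}\label{eq:main}
1-\alpha\le R^{1-t}\big(\e^{nE}\beta\big)^t .
\end{equation}
Together with a matching construction, this gives
\[
\lim_{n\to\infty}-\frac1n\log\beta_n^{R_n}(\varepsilon)=\Dnd(\rho\|\sigma)\qquad\text{whenever }\log R_n=o(n),\quad 0<\varepsilon<1 .
\]
If $\rho$ and $\sigma$ commute then $\Dnd=D$. Otherwise $\Dnd<D$, and the conclusion fails for $R_n=\e^{n\kappa}$ with any $\kappa>0$. On an open dense set of pairs, $\Dnd$ is the relative entropy of the decreasingly ordered spectra.

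For $R=1$ we show that the problem is equivalent, up to factors polynomial in $n$, to a classical i.i.d.\ problem. We also determine the second order term. It is Gaussian when $\rho$ has simple spectrum, but not in general.

\subsubsection*{Application to classical-quantum channels}

A decoder can be required to preserve exactly the output state of every codeword. For generic channels with faithful outputs, we show that the resulting capacity is positive and has a strong converse. It is attained by repeating each letter a fixed number of times and measuring the Young diagram of each block.

\subsection*{Layout of the paper}

Section~\ref{sec:prelim} introduces our tools. The bound \eqref{eq:main} is proved in Section~\ref{sec:converse} (Theorem~\ref{thm:converse}). Exact instruments are analyzed in Section~\ref{sec:exact} (Proposition~\ref{prop:compare} and Theorem~\ref{thm:second}). The Stein lemma is Theorem~\ref{thm:stein} in Section~\ref{sec:stein}, and the capacity formula is Theorem~\ref{thm:channel} in Section~\ref{sec:channel}.

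\section{Notations and Definitions}\label{sec:prelim}

Let $\cP$ be the set of positive definite operators on $\cH$. We write $\Ad_g(X):=gXg^*$ and $\ad_X(Y):=[X,Y]$, and $\|\cdot\|_p$ is the Schatten norm. Logarithms are natural. We put $A:=\log\rho$ and $B:=\log\sigma$. A Lie algebra of operators on $\cH$ acts on $\cH^{\otimes n}$ by $X\mapsto\sum_i\I^{\otimes(i-1)}\otimes X\otimes\I^{\otimes(n-i)}$.

\subsection*{Instruments that preserve a family of states}

The next lemma is a form of the Koashi--Imoto theorem.

\begin{lemma}\label{lem:KI}
Let $\omega_1,\dots,\omega_M$ be faithful states on a finite-dimensional space. If the sum of an instrument $\{\Lambda_j\}$ fixes every $\omega_m$, then there is a POVM $\{T_j\}$ commuting with every $\omega_m$ such that $\tr T_j\omega_m=\tr\Lambda_j(\omega_m)$ for all $j,m$. Conversely, every POVM commuting with all the $\omega_m$ is implemented by such an instrument.
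\end{lemma}

\begin{proof}
By \cite{KI02} (see also the appendix of \cite{HJPW04}), the space decomposes as $\bigoplus_l\mathcal{J}_l\otimes\mathcal{K}_l$ so that $\omega_m=\bigoplus_l\omega_{m,l}\otimes\tau_l$, with $\tau_l$ independent of $m$, and all Kraus operators of a channel fixing the $\omega_m$ lie in $\mathcal{N}:=\bigoplus_l\I\otimes\cB(\mathcal{K}_l)$. Hence $\Lambda_j^*(\I)\in\mathcal{N}$.

On $\mathcal{N}$, conjugation by $\omega_m^{iu}$ coincides with conjugation by $\bigoplus_l\I\otimes\tau_l^{iu}$. This unitary belongs to $\mathcal{N}$ and commutes with all the states. So the probabilities do not change when $\Lambda_j^*(\I)$ is averaged over the compact group generated by the $\omega_m^{iu}$. Take $T_j$ to be this average. For the converse, use $\Lambda_j=\Ad_{\sqrt{T_j}}$.
\end{proof}

\subsection*{The group $K$ and the aligned state}

Consider the commutators $[X_1,[X_2,\dots,[X_{k-1},X_k]\dots]]$ with $X_i\in\{A,B\}$ and $k\ge1$. Let $\fm$ be the real span of those with $k$ odd, and $\fk$ the real span of those with $k$ even. Elements of $\fm$ are self-adjoint and elements of $\fk$ are skew-adjoint. The real Lie algebra generated by $A,B$ is $\fk\oplus\fm$, and we denote its complex span by $\fg$. The group $K$ is the closed group generated by $\e^{\fk}$, and conjugation by $K$ preserves $\fm$.

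Fix a minimizer $U$ in \eqref{eq:Dnd}, and put $\hat\sigma:=U\sigma U^*$ and $\hat B:=\log\hat\sigma\in\fm$. We call $\hat\sigma$ the \emph{aligned state}.

\begin{lemma}\label{lem:align}
The states $\rho$ and $\hat\sigma$ commute, and every joint eigenvalue $(a,b)$ of $(\ad_A,\ad_{\hat B})$ on $\fg$ satisfies $ab\ge0$. Moreover, $\Dnd=D(\rho\|\sigma)$ if and only if $[\rho,\sigma]=0$.
\end{lemma}

\begin{proof}
For $Z\in\fk$, the function $u\mapsto\tr\rho\,\e^{uZ}\hat B\e^{-uZ}$ is maximal at $u=0$. Take $Z=[A,\hat B]$ and use an eigenbasis of $\rho$, with eigenvalues $r_i$. The first derivative is
\[
0=\sum_{i,j}|\hat B_{ij}|^2(r_i-r_j)(\log r_i-\log r_j),
\]
so $[\rho,\hat\sigma]=0$. This holds for every minimizer, so $U=\I$ is not a minimizer when $[\rho,\sigma]\ne0$. When $[\rho,\sigma]=0$, the group $K$ is trivial.

Now use a common eigenbasis, in which $\hat\sigma$ has eigenvalues $s_i$. The sign of the second derivative gives
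\begin{equation}\label{eq:secondder}
\sum_{i,j}|Z_{ij}|^2(r_i-r_j)(\log s_i-\log s_j)\ge0\qquad\text{for all }Z\in\fk.
\end{equation}
The maps $\ad_A,\ad_{\hat B}$ commute and are symmetric on $\fk\oplus\fm$ for the inner product $\operatorname{Re}\tr X^*Y$. Thus $\fk\oplus\fm$, and with it $\fg$, is spanned by joint eigenvectors $X\in\fk\oplus\fm$. If $X$ has eigenvalue $(a,b)$ with $ab\ne0$, then $X^*$ has eigenvalue $(-a,-b)$, so $Z=X-X^*$ is a nonzero element of $\fk$. For this $Z$, each term of \eqref{eq:secondder} with $Z_{ij}\neq0$ has the sign of $ab$. Hence $ab>0$.
\end{proof}

\begin{example}[Generic pairs]\label{ex:generic}
Suppose that the $d(d-1)$ differences $b_i-b_j$, $i\ne j$, of the eigenvalues of $B$ are distinct, and that $A$ has no vanishing off-diagonal entry in the eigenbasis of $B$. This holds on an open dense set of pairs, and for all noncommuting qubit states. Polynomials in $\ad_B$ applied to $A$ then produce every off-diagonal matrix unit, so $\fg\supseteq\fsl_d(\mathbb{C})$.

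Whenever $\fg\supseteq\fsl_d(\mathbb{C})$, only scalars commute with both states. By Lemma~\ref{lem:KI}, an exact instrument on one copy gives no information. On the other hand, Lemma~\ref{lem:align} says that the eigenvalues of $\rho$ and $\hat\sigma$ are similarly ordered, so that
\[
\Dnd(\rho\|\sigma)=\sum_{i=1}^d r_i^\downarrow\log\frac{r_i^\downarrow}{s_i^\downarrow}.
\]
This is positive unless the two spectra coincide.
\end{example}

\subsection*{Weighted norms and interpolation}

A \emph{geodesic} in $\cP$ is a curve $u\mapsto g\e^{uX}g^*$, with $g$ invertible and $X=X^*$ (see \cite{Bh07}). The geodesic passing through $w$ at $u=0$ and $w'$ at $u=1$ is
\[
w\#_uw':=g\big(\Ad_{g^{-1}}w'\big)^ug^*,\qquad\text{for any $g$ with }gg^*=w .
\]
By a \emph{point} we mean a pair $x=(\theta,w)\in[0,1]\times\cP$. We extend $\#_u$ to points by interpolating $\theta$ linearly. Each point defines a norm on $\cB(\cH^{\otimes n})$,
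\[
\|Q\|_x:=\big\|(w^{-1/2})^{\otimes n}\,Q\,(w^{-1/2})^{\otimes n}\big\|_{1/\theta},
\]
and for a nonzero linear map $\Phi$ on $\cB(\cH^{\otimes n})$ we set
\[
f_\Phi(x,y):=\frac1n\log\sup_{Q\ne0}\frac{\|\Phi(Q)\|_y}{\|Q\|_x}.
\]
If $x=(\theta,w)$ and $y=(\theta',w')$ with $\theta<\theta'$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|Q\|_y\le\e^{nh(x,y)}\|Q\|_x,\qquad h(x,y):=\log\big\|w'^{-1/2}\,w\,w'^{-1/2}\big\|_{1/(\theta'-\theta)}.
\end{equation}
Interpolation of such norms was used to prove data processing inequalities by Beigi \cite{Be13} and by M\"uller-Hermes and Reeb \cite{MR17}. We need the following standard form of the Riesz--Thorin--Stein theorem for Schatten classes.

\begin{theorem}[See \cite{St56,PX03}]\label{thm:RT}
Let $\zeta\mapsto\Psi_\zeta$ be an entire family of nonzero linear maps on a matrix algebra, whose norms $\|\Psi_\zeta\|_{p\to q}$ depend only on $\operatorname{Re}\zeta$. If $\theta,\theta'$ are affine functions from an interval to $[0,1]$, then $u\mapsto\log\|\Psi_u\|_{1/\theta(u)\to1/\theta'(u)}$ is convex.
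\end{theorem}

\begin{lemma}\label{lem:convex}
If $x_u$ and $y_u$ are geodesics of points, then $u\mapsto f_\Phi(x_u,y_u)$ is convex.
\end{lemma}

\begin{proof}
Let the matrix parts of $x_u$ and $y_u$ be $g\e^{uX}g^*$ and $k\e^{uY}k^*$. Apply Theorem~\ref{thm:RT} to
\[
\Psi_\zeta(Q):=(\e^{-\zeta Y/2}k^{-1})^{\otimes n}\;\Phi\big((g\e^{\zeta X/2})^{\otimes n}\,Q\,(\e^{\zeta X/2}g^*)^{\otimes n}\big)\;((k^{*})^{-1}\e^{-\zeta Y/2})^{\otimes n}.
\]
The imaginary part of $\zeta$ only multiplies the input and the output by unitaries. By polar decomposition, the relevant norm of $\Psi_u$ is $\e^{nf_\Phi(x_u,y_u)}$.
\end{proof}

\section{A finite blocklength converse via interpolation}\label{sec:converse}

Let $\cF$ be the class of all nonzero, completely positive, trace non-increasing maps $\Phi$ on $\cB(\cH^{\otimes n})$, for any $n\ge1$, such that
\[
\Phi(\rho_n)\le\rho_n\qquad\text{and}\qquad\Phi(\sigma_n)\le\sigma_n.
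\]

\begin{theorem}[Finite blocklength converse]\label{thm:converse}
Let $\rho,\sigma$ be faithful and $E>\Dnd(\rho\|\sigma)$. There exists $t\in(0,1)$ such that, for all $n$ and all $\Phi\in\cF$ acting on $n$ copies,
\[
\tr\Phi(\rho_n)\le\big(\e^{nE}\tr\Phi(\sigma_n)\big)^t.
\]
In particular, every $R$-non-demolition instrument satisfies \eqref{eq:main}.
\end{theorem}

The last statement follows by taking $\Phi=\Lambda_0/R$. Only the branch that accepts $\rho$ is constrained in this argument.

The idea of the proof is as follows. A small value of $\tr\Phi(\sigma_n)$ bounds $f_\Phi$ at one pair of points. Convexity lets us shrink this pair towards any point $z$ with $f_\Phi(z,z)\le0$, keeping a proportional part of the bound. A very short pair behaves like a tangent vector, and repeated shrinking moves it by parallel transport. Since $\cP$ is curved, transport around loops rotates the vector, and we can turn $B$ into $\hat B$. A related principle, that convexity forces a norm to be invariant under parallel transport, appears in Finsler geometry in the work of Ivanov and Lytchak \cite{IL19}.

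\subsection{Admissible pairs}

Consider the three points $a:=(0,\rho)$, $b:=(0,\sigma)$ and $o:=(1,\I)$, and let $\Phi\in\cF$. A completely positive subunital map contracts the operator norm. We apply this to $Q\mapsto\rho_n^{-1/2}\Phi(\rho_n^{1/2}Q\rho_n^{1/2})\rho_n^{-1/2}$, to its analogue for $\sigma_n$, and to $\Phi^*$, and obtain
\[
f_\Phi(a,a)\le0,\qquad f_\Phi(b,b)\le0,\qquad f_\Phi(o,o)\le0.
\]
If $F_k$ are Kraus operators of $\Phi$, then $\|\Phi(\sigma_n^{1/2}Q\sigma_n^{1/2})\|_1\le\|Q\|_\infty\sum_k\|F_k\sigma_n^{1/2}\|_2^2$. Thus
\begin{equation}\label{eq:start}
f_\Phi(b,o)\le\ell_\Phi:=\frac1n\log\tr\Phi(\sigma_n).
\end{equation}

Let $\cZ$ be the set of points $z$ such that $f_\Phi(z,z)\le0$ for all $\Phi\in\cF$, and let $\cC\subseteq\cP$ be the set of their matrix parts. By Lemma~\ref{lem:convex}, each of these sets contains the geodesic segment between any two of its elements. Also $\I,\rho,\sigma\in\cC$.

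We call a pair $x=(\theta,w)$, $y=(\theta',w')$ \emph{admissible} if its \emph{gap} $\theta'-\theta$ is positive and
\[
f_\Phi(x,y)\le(\theta'-\theta)\,\ell_\Phi\qquad\text{for all }\Phi\in\cF.
\]
The pair $(b,o)$ is admissible by \eqref{eq:start}. For $z\in\cZ$ and $0<s\le1$, Lemma~\ref{lem:convex} gives $f_\Phi(z\#_sx,z\#_sy)\le sf_\Phi(x,y)$. Therefore
\begin{equation}\label{eq:shrink}
(x,y)\text{ admissible with gap }\tau\quad\Longrightarrow\quad(z\#_sx,\,z\#_sy)\text{ admissible with gap }s\tau .
\end{equation}

\subsection{Rotations from repeated shrinking}

Let $\Gamma$ be the set of finite compositions of the maps $c_{z,s}:w\mapsto z\#_sw$ on $\cP$, where $z\in\cC$ and $0<s\le1$. For such a composition $c$, let $|c|$ be the product of its parameters $s$. The derivative $c'(w)$ is a linear map on self-adjoint operators.

\begin{lemma}\label{lem:holonomy}
For every $U\in K$ there is a sequence $c_k\in\Gamma$ with $c_k(\I)\to\I$ and $c_k'(\I)/|c_k|\to\Ad_U$.
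\end{lemma}

\begin{proof}
Let $\cS$ be the closure of $\{(c(\I),c'(\I)/|c|):c\in\Gamma\}$ in the set of pairs $(w,P)$, where $w\in\cP$ and $P$ is a linear map on self-adjoint operators. It contains $(\I,\mathrm{id})$. By the chain rule and continuity,
\begin{equation}\label{eq:chain}
(w,P)\in\cS,\ c\in\Gamma\quad\Longrightarrow\quad\big(c(w),\,c'(w)P/|c|\big)\in\cS.
\end{equation}

\emph{Step 1: parallel transport.} Suppose that $w=gg^*$ and $z=g\e^Xg^*$ belong to $\cC$, and put $k:=g\e^{X/2}$. We claim that
\begin{equation}\label{eq:transport}
(w,\Ad_gP)\in\cS\quad\Longrightarrow\quad(z,\Ad_kP)\in\cS.
\end{equation}
We have $c_{z,s}(v)=\Ad_k\big((\Ad_{k^{-1}}v)^s\big)$ and $k^{-1}g=\e^{-X/2}$. As $s\to0$, it follows that $c_{z,s}(w)\to z$ and
\[
s^{-1}c'_{z,s}(w)\Ad_g\longrightarrow\Ad_kJ_X,\qquad J_X:=\log'(\e^{-X})\Ad_{\e^{-X/2}}.
\]
Hence $(z,\Ad_kJ_XP)\in\cS$ by \eqref{eq:chain}. In an eigenbasis of $X$, with eigenvalues $x_i$, the map $J_X$ multiplies the $(i,j)$ entry by $u/\sinh u$, where $u=(x_i-x_j)/2$. So $J_X=\mathrm{id}+O(\|X\|^2)$.

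Now apply this argument to each of the $m$ consecutive pieces of the segment from $w$ to $z$. Their endpoints $g\e^{jX/m}g^*$ lie in $\cC$, and we obtain $(z,\Ad_k(J_{X/m})^mP)\in\cS$. Since $(J_{X/m})^m\to\mathrm{id}$ as $m\to\infty$, this proves \eqref{eq:transport}.

\emph{Step 2: small loops.} Let $K'$ be the set of unitaries $U$ such that $(\I,P)\in\cS$ implies $(\I,\Ad_UP)\in\cS$. It is a closed subsemigroup of a compact group, and hence a compact group. Let $\fk'$ be its Lie algebra.

Take $X,Y\in\log\cC$ and $0<\eta\le1$. Apply \eqref{eq:transport} along the loop $\I\to\e^{\eta X}\to\e^{\eta Y}\to\I$ in $\cC$, starting from $g=\I$. The successive values of $k$ are
\[
k_1=\e^{\eta X/2},\qquad k_2=\e^{\eta X/2}\big(\e^{-\eta X/2}\e^{\eta Y}\e^{-\eta X/2}\big)^{1/2},\qquad k_3=k_2(k_2^*k_2)^{-1/2}=\e^{-\eta Y/2}k_2 .
\]
Thus $k_3\in K'$. By the Baker--Campbell--Hausdorff formula, the square root in $k_2$ equals $\exp(\eta(Y-X)/2+O(\eta^3))$, and then
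\[
k_3=\exp\Big(\frac{\eta^2}{8}[X,Y]+O(\eta^3)\Big).
\]
Raising $k_3$ to the power $\lfloor8u/\eta^2\rfloor$ and letting $\eta\to0$ gives $\e^{u[X,Y]}\in K'$ for every $u>0$. Let $\fm'$ be the real span of $\log\cC$. We have shown that $[\fm',\fm']\subseteq\fk'$.

\emph{Step 3: higher commutators.} Each $c\in\Gamma$ maps $\cC$ into itself. So $\log c(\e^{uX})\in\fm'$ for $X\in\log\cC$ and $0\le u\le1$. Differentiating at $u=0$ and passing to the closure, we see that $\log'(w)P$ maps $\fm'$ into itself for every $(w,P)\in\cS$. In particular $\Ad_U\fm'\subseteq\fm'$ for $U\in K'$, and so $[\fk',\fm']\subseteq\fm'$.

Since $A,B\in\fm'$, induction on the length shows that the odd commutators of $A,B$ lie in $\fm'$ and the even ones in $\fk'$. Hence $K\subseteq K'$, and $(\I,\Ad_U)\in\cS$ for all $U\in K$.
\end{proof}

\subsection{Returning to the null hypothesis}

The pairs produced above need not lie on the segment from $a$ to $o$, along which $f_\Phi$ controls $\tr\Phi(\rho_n)$. The next lemma removes this difficulty. Define
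\[
\psi(\theta,w):=\tr\rho\log\big(\rho^{-(1-\theta)/2}\,w\,\rho^{-(1-\theta)/2}\big).
\]

\begin{lemma}\label{lem:return}
Let $x=(\theta,w)$ and $y=(\theta',w')$ with $\theta<\theta'$. There is a constant $M$, depending only on $x,y,\rho$, such that for all $0<s\le1$ and all $\Phi\in\cF$,
\[
\frac1n\log\tr\Phi(\rho_n)\le\frac{s}{1+s}\Big(f_\Phi(x,y)+\psi(y)-\psi(x)+Ms\Big).
\]
\end{lemma}

\begin{proof}
Consider the geodesics, defined for all real $u$,
\[
x_u:=\big(\theta,\ \rho^{(1-\theta)/2}\e^{uX}\rho^{(1-\theta)/2}\big),\qquad y_u:=\big(\theta',\ \rho^{(1-\theta')/2}\e^{uY}\rho^{(1-\theta')/2}\big),
\]
with $X,Y$ chosen so that $x_1=x$ and $y_1=y$. Then $\psi(x)=\tr\rho X$ and $\psi(y)=\tr\rho Y$. Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:three}
(1+s)f_\Phi(x_0,y_0)\le sf_\Phi(x,y)+f_\Phi(x_{-s},y_{-s}).
\end{equation}
We have $\|\rho_n\|_{x_0}=1$, and $\|Q\|_1\le\|Q\|_{y_0}$ by \eqref{eq:holder} (trivially if $\theta'=1$). Hence $f_\Phi(x_0,y_0)\ge\frac1n\log\tr\Phi(\rho_n)$.

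To bound the last term of \eqref{eq:three}, let $\delta:=(\theta'-\theta)/2$ and $z:=(\theta+\delta,\rho^{1-\theta-\delta})$. This point lies on the segment from $a$ to $o$, so $f_\Phi(z,z)\le0$. Using \eqref{eq:holder} before and after $\Phi$,
\begin{align*}
f_\Phi(x_{-s},y_{-s})&\le h(x_{-s},z)+h(z,y_{-s})\\
&=\delta\log\tr\big(\rho^{\delta/2}\e^{-sX}\rho^{\delta/2}\big)^{1/\delta}+\delta\log\tr\big(\rho^{\delta/2}\e^{sY}\rho^{\delta/2}\big)^{1/\delta}.
\end{align*}
The right hand side does not depend on $\Phi$ or $n$. It is smooth in $s$, vanishes at $s=0$, and has derivative $\tr\rho(Y-X)$ there. It is therefore at most $s(\psi(y)-\psi(x))+Ms^2$ on $[0,1]$. Insert these bounds in \eqref{eq:three}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:converse}}

Since $\tr\rho(A-\hat B)=\Dnd<E$, Lemma~\ref{lem:holonomy} provides $c\in\Gamma$ such that
\[
\tr\rho\Big(A-\frac1{|c|}\log'(c(\I))\,c'(\I)B\Big)<E.
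\]
For a sufficiently small $u>0$, it follows that
\[
\tr\rho\Big(A-\frac{\log c(\sigma^u)-\log c(\I)}{|c|\,u}\Big)<E .
\]
By \eqref{eq:shrink}, the pair $(o\#_ub,o)=((1-u,\sigma^u),o)$ is admissible with gap $u$. Apply \eqref{eq:shrink} once for each factor of $c$, lifting its centre from $\cC$ to $\cZ$. We obtain an admissible pair $x=(\theta,w)$, $y=(\theta',w')$ with $w=c(\sigma^u)$, $w'=c(\I)$ and $\theta'-\theta=|c|u$. Thus
\[
\tr\rho\big((\theta'-\theta)A+\log w'-\log w\big)<(\theta'-\theta)E.
\]
Next we shrink this pair towards $o$. As $r\to0$,
\[
\psi(o\#_rx)=\psi\big(1-r(1-\theta),w^r\big)=r\tr\rho\big(\log w-(1-\theta)A\big)+O(r^2),
\]
and similarly for $y$. For a sufficiently small $r$, the pair $(\tilde x,\tilde y):=(o\#_rx,o\#_ry)$ is therefore admissible with gap $\tau=r(\theta'-\theta)$ and satisfies $\psi(\tilde y)-\psi(\tilde x)<\tau E$.

Apply Lemma~\ref{lem:return} to $(\tilde x,\tilde y)$, with $s$ so small that $\psi(\tilde y)-\psi(\tilde x)+Ms\le\tau E$. This gives
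\[
\frac1n\log\tr\Phi(\rho_n)\le\frac{s\tau}{1+s}\,(\ell_\Phi+E)\qquad\text{for all }\Phi\in\cF.
\]
None of our choices depended on $\Phi$ or $n$. The theorem holds with $t=s\tau/(1+s)$.\qed

\section{Hypothesis testing with exact non-demolition instruments}\label{sec:exact}

\subsection{Reduction to a classical i.i.d.\ problem}

The Lie algebra $\fg$ is closed under adjoints, so it is reductive and acts completely reducibly on $\cH^{\otimes n}$. We use standard highest weight theory \cite{Kn02}. Let $\ft$ be a maximal abelian subspace of the self-adjoint part of $\fg$ containing $A$ and $\hat B$. Roots and weights are real linear functionals on $\ft$. Choose the positive roots $\gamma$ so that $\gamma(A+\hat B)\ge0$. By Lemma~\ref{lem:align},
\begin{equation}\label{eq:dominant}
\gamma(A)\ge0\quad\text{and}\quad\gamma(\hat B)\ge0\qquad\text{for every positive root }\gamma.
\end{equation}

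Write $\cH^{\otimes n}=\bigoplus_\lambda\cV_\lambda\otimes\mathbb{C}^{m_\lambda}$, where $\cV_\lambda$ is irreducible with highest weight $\lambda$, and let $\Pi_\lambda$ be the projections onto the summands. The associative algebra generated by the action of $\fg$ consists of permutation invariant operators, so its dimension is at most $(n+1)^{d^2}$. Hence
\[
\dim\cV_\lambda\le N_n:=(n+1)^{d^2/2}.
\]

The operators commuting with $\rho_n$ and $\sigma_n$ are those of the form $\bigoplus_\lambda\I\otimes T_\lambda$. By Lemma~\ref{lem:KI}, $\beta_n^1(\varepsilon)$ is therefore the optimal type II error between the classical distributions
\[
p_n(\lambda):=\tr\Pi_\lambda\rho_n,\qquad q_n(\lambda):=\tr\Pi_\lambda\sigma_n=\tr\Pi_\lambda\hat\sigma^{\otimes n}.
\]
The last equality holds because $\Pi_\lambda$ commutes with $U^{\otimes n}$ for $U\in K$. By \eqref{eq:dominant}, the largest eigenvalues of $A$ and $\hat B$ on $\cV_\lambda$ are $\lambda(A)$ and $\lambda(\hat B)$. Thus
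\begin{equation}\label{eq:char}
1\le\frac{p_n(\lambda)}{m_\lambda\e^{\lambda(A)}}\le N_n,\qquad1\le\frac{q_n(\lambda)}{m_\lambda\e^{\lambda(\hat B)}}\le N_n .
\end{equation}

\begin{proposition}\label{prop:compare}
Let $\hat\beta_n(\varepsilon)$ be the unconstrained optimal type II error for the commuting states $\rho^{\otimes n}$ and $\hat\sigma^{\otimes n}$. For all $n$ and $\varepsilon\in(0,1)$,
\[
\hat\beta_n(\varepsilon)\le\beta_n^1(\varepsilon)\le2N_n\,\hat\beta_n\Big(\frac{\varepsilon}{2N_n}\Big).
\]
\end{proposition}

\begin{proof}
The first inequality holds because $p_n,q_n$ arise by measuring $\rho^{\otimes n},\hat\sigma^{\otimes n}$. For the second, let $\varepsilon':=\varepsilon/(2N_n)$ and $u:=\varepsilon'/\hat\beta_n(\varepsilon')$, and accept $\rho$ when $p_n(\lambda)\ge uq_n(\lambda)$. The highest weight vectors provide, for each $\lambda$, $m_\lambda$ orthonormal joint eigenvectors of $\rho^{\otimes n},\hat\sigma^{\otimes n}$ with eigenvalues $\e^{\lambda(A)},\e^{\lambda(\hat B)}$. So \eqref{eq:char} gives
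\[
\alpha+u\beta=\sum_\lambda\min\{p_n(\lambda),uq_n(\lambda)\}\le N_n\tr\min\{\rho^{\otimes n},u\hat\sigma^{\otimes n}\}\le N_n\big(\varepsilon'+u\hat\beta_n(\varepsilon')\big)=\varepsilon .
\]
Hence $\alpha\le\varepsilon$ and $\beta\le\varepsilon/u=2N_n\hat\beta_n(\varepsilon')$.
\end{proof}

For the commuting pair, the log-likelihood ratio is a sum of i.i.d.\ variables with mean $\Dnd$, each within $c_0:=\|A-\hat B-\Dnd\I\|_\infty$ of that mean. Applying the Azuma--Hoeffding inequality as in \cite{RD}, we get
\begin{equation}\label{eq:direct}
\log\beta_n^1(\varepsilon)\le-n\Dnd+c_0\sqrt{2n\log(2N_n/\varepsilon)}+\log(2N_n).
\end{equation}
Put $\hat V:=\tr\rho(A-\hat B)^2-\Dnd^2$.

\begin{corollary}
For every $r>0$,
\[
\lim_{n\to\infty}-\frac1n\log\beta_n^1(\e^{-nr})=\sup_{0\le s<1}\frac{-sr-\log\tr\rho^s\hat\sigma^{1-s}}{1-s}.
\]
If $a_n>0$, $a_n\to0$ and $na_n^2/\log n\to\infty$, then
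\[
-\frac1n\log\beta_n^1(\e^{-na_n^2})=\Dnd-\sqrt{2\hat V}\,a_n+o(a_n).
\]
\end{corollary}

\begin{proof}
Both formulas hold for $\hat\beta_n$, by the classical Hoeffding bound \cite{Ho65} and by \cite[Theorem 1]{CTT17}. The factors $2N_n$ in Proposition~\ref{prop:compare} do not affect them: the first limit is continuous in $r>0$, and $\log N_n=o(na_n^2)$ in the second.
\end{proof}

\subsection{Second order asymptotics}

At a fixed $\varepsilon$ the factor $N_n$ can matter. Let $\fl$ be the centralizer of $A$ in $\fg$, let $\fl_{sa}$ be its self-adjoint part, and let $L$ be the compact group generated by $\e^{i\fl_{sa}}$. Let $G$ be the centered Gaussian random linear functional on $\fl_{sa}$ with
\[
\mathbb{E}\,G(X)^2=\tr\rho X^2-(\tr\rho X)^2,
\]
and define
\[
\xi:=\min_{U\in L}G\big(A-U\hat BU^*\big).
\]

\begin{theorem}\label{thm:second}
Let $\rho,\sigma$ be faithful and $\varepsilon\in(0,1)$, and put $\xi_\varepsilon:=\inf\{x:\mathbb{P}(\xi\le x)\ge\varepsilon\}$. Then
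\[
-\log\beta_n^1(\varepsilon)=n\Dnd+\sqrt n\,\xi_\varepsilon+o(\sqrt n).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:second}. If $\rho$ has simple spectrum, then $\fl$ is abelian and $\xi$ is a centered Gaussian of variance $\hat V$.

\begin{example}
Let $d=3$ and $\fg\supseteq\fsl_3(\mathbb{C})$. Suppose that $\rho$ has eigenvalues $r,r,1-2r$ with $1/3<r<1/2$, and that $\sigma$ has eigenvalues $s_1>s_2>s_3$. Such pairs exist by the criterion in Example~\ref{ex:generic}. The group $L$ rotates the three Pauli matrices on the top eigenspace of $\rho$. The values of $G$ on these matrices are independent with variance $2r$, and are independent of its values on the $L$-invariant elements. Hence
\[
\xi=G_0-\sqrt{r/2}\,\log(s_1/s_2)\,\chi_3,
\]
where $G_0$ is a centered Gaussian and $\chi_3$ is the length of an independent standard Gaussian vector in $\mathbb{R}^3$. By Cram\'er's decomposition theorem, $\xi$ is not Gaussian.
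\end{example}

\section{The non-demolition Stein lemma}\label{sec:stein}

\begin{theorem}\label{thm:stein}
Let $\rho,\sigma$ be faithful states on $\mathbb{C}^d$ and $\varepsilon\in(0,1)$.

(i) If $R_n\ge1$ and $\log R_n=o(n)$, then
\[
\lim_{n\to\infty}-\frac1n\log\beta_n^{R_n}(\varepsilon)=\Dnd(\rho\|\sigma).
\]
If a sequence of $R_n$-non-demolition instruments has type II errors at most $\e^{-nE}$ for some $E>\Dnd$, then its type I errors tend to $1$ exponentially fast.

(ii) If $[\rho,\sigma]\ne0$ and $R_n=\e^{n\kappa}$ with $\kappa>0$, then
\[
\liminf_{n\to\infty}-\frac1n\log\beta_n^{R_n}(\varepsilon)>\Dnd(\rho\|\sigma).
\]
\end{theorem}

\begin{proof}
(i) Achievability follows from \eqref{eq:direct}, since $\beta_n^{R_n}\le\beta_n^1$. By \eqref{eq:main}, for each $E>\Dnd$ we have $\beta_n^{R_n}(\varepsilon)\ge\e^{-nE}\big((1-\varepsilon)/R_n\big)^{1/t}$, which gives the converse. For the last claim, use \eqref{eq:main} with a rate strictly between $\Dnd$ and $E$.

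(ii) Choose $\eta\in(0,1)$ with $\eta\log\|\sigma^{-1/2}\rho\sigma^{-1/2}\|_\infty\le\kappa$. Apply an optimal unconstrained test of level $\varepsilon/2$ to $\lfloor\eta n\rfloor$ systems, and replace them by fresh copies of $\rho$. Apply an optimal exact instrument of level $\varepsilon/2$ to the other systems. Accept $\rho$ if both tests do. This instrument is $\e^{n\kappa}$-non-demolition, and its exponent is $\eta D(\rho\|\sigma)+(1-\eta)\Dnd$. By Lemma~\ref{lem:align}, this exceeds $\Dnd$.
\end{proof}

\begin{remark}\label{rem:trace}
Part (i) covers instruments with $\|\Lambda(\omega^{\otimes n})-\omega^{\otimes n}\|_1\le\lambda_{\min}(\omega)^n$ for $\omega=\rho,\sigma$, since these are $2$-non-demolition. If the trace distances are only required to tend to zero, the full exponent $D(\rho\|\sigma)$ is achieved by measuring and then preparing the inferred state.
\end{remark}

\begin{remark}
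The exponent is discontinuous in the states. Two faithful qubit states with opposite nonzero Bloch vectors commute, so $\Dnd=D>0$. After an arbitrarily small tilt of one vector, Example~\ref{ex:generic} gives $\Dnd=0$.
\end{remark}

\section{Application to classical-quantum channels}\label{sec:channel}

Let $\cX$ be a finite alphabet with at least two letters, and let $\cW$ map each letter to a faithful state on $\cH$. A \emph{non-demolition code} consists of codewords $x(1),\dots,x(M)\in\cX^n$ and an instrument $\{\Lambda_m\}_{m=1}^M$ whose sum fixes each of the states
\[
\omega_m:=\cW(x_1(m))\otimes\dots\otimes\cW(x_n(m)).
\]
Nothing is required for words outside the code. Let $M_n(\varepsilon)$ be the largest $M$ for which such a code has $\frac1M\sum_m\tr\Lambda_m(\omega_m)\ge1-\varepsilon$. Denote by $A_x$ the traceless part of $\log\cW(x)$.

\begin{condition}\label{cond:generic}
For all $x\ne x'$, the operators $A_x,A_{x'}$ generate the Lie algebra $\fsl_d(\mathbb{C})$, and $\tr A_x^2\ne\tr A_{x'}^2$.
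\end{condition}

By the criterion in Example~\ref{ex:generic}, this holds on an open dense set of channels. In this section $\Pi_\lambda$ denotes the Schur--Weyl projection on $\cH^{\otimes k}$ associated with a Young diagram $\lambda$. Define the classical channel
\[
S_k(\lambda|x):=\tr\Pi_\lambda\cW(x)^{\otimes k},
\]
and let $C(S_k)$ be its Shannon capacity. It depends only on the spectra of the $\cW(x)$.

\begin{theorem}\label{thm:channel}
If $\cW$ has faithful outputs and satisfies Condition~\ref{cond:generic}, then for every $\varepsilon\in(0,1)$,
\[
\lim_{n\to\infty}\frac1n\log M_n(\varepsilon)=\max_{k\ge1}\frac{C(S_k)}{k}>0 .
\]
\end{theorem}

\begin{proof}
Distinct outputs have distinct spectra, so $\tr\cW(x)^k$ depends on $x$ for some $k\le d$. This number is the expectation of the average of the $k$-cycles, which is a linear combination of the $\Pi_\lambda$. Hence $C(S_k)>0$ for this $k$. As $C(S_k)\le\log|\cX|$ for all $k$, the maximum is attained.

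For achievability, take a classical code for $S_k$, repeat each letter $k$ times, and measure $\{\Pi_\lambda\}$ on each block. These projections commute with all codeword states.

For the converse, Lemma~\ref{lem:KI} replaces the decoder by a POVM $\{T_m\}$ commuting with all the $\omega_m$. Let $\mathfrak{f}\subseteq\fsl_d(\mathbb{C})^{\oplus n}$ be the Lie algebra generated by the tuples $(A_{x_1(m)},\dots,A_{x_n(m)})$, with the $i$th summand acting on the $i$th system. The $T_m$ commute with $\mathfrak{f}$. Being closed under adjoints, $\mathfrak{f}$ is the direct sum of its centre and of simple ideals. Let $\pi_i$ be the projection onto the $i$th summand, and call $(x_i(m))_m$ the $i$th \emph{column} of the code.

If column $i$ is constant, then $\pi_i(\mathfrak{f})$ is abelian, so $\pi_i$ vanishes on every simple ideal. Otherwise $\pi_i(\mathfrak{f})=\fsl_d(\mathbb{C})$ by Condition~\ref{cond:generic}. In that case $\pi_i$ is an isomorphism on exactly one simple ideal $\mathfrak{s}_i$, and vanishes on the other simple ideals and on the centre. If $\mathfrak{s}_i=\mathfrak{s}_j$, then $\pi_j=\phi\circ\pi_i$ on $\mathfrak{f}$ for an automorphism $\phi$ of $\fsl_d(\mathbb{C})$. Automorphisms preserve the Killing form, so $\tr A_{x_i(m)}^2=\tr A_{x_j(m)}^2$ for all $m$, and the two columns are equal.

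Group the nonconstant columns into classes of equal columns, of sizes $k_1,\dots,k_J$. We have shown that $\mathfrak{f}$ contains the diagonal copy of $\fsl_d(\mathbb{C})$ on each class. Hence the decoding probabilities do not change if the state on a class of size $k$ is averaged over the rotations $U^{\otimes k}$, $U\in SU(d)$. By Schur--Weyl duality, this turns $\cW(x)^{\otimes k}$ into $\sum_\lambda S_k(\lambda|x)\Pi_\lambda/\tr\Pi_\lambda$. The constant columns do not depend on the message. We thus obtain a code with the same success probability for the classical channel $S_{k_1}\times\dots\times S_{k_J}$, where $\sum_jk_j\le n$.

For $s>0$, let $C_{1+s}(S):=\min_q\max_xD_{1+s}(S(\cdot|x)\|q)$, where $D_{1+s}$ is the classical R\'enyi divergence. Arimoto's bound \cite{Ar73,Cs95} gives
\[
\log M\le\sum_{j=1}^JC_{1+s}(S_{k_j})+\frac{1+s}{s}\log\frac1{1-\varepsilon}\le n\sup_k\frac{C_{1+s}(S_k)}{k}+\frac{1+s}{s}\log\frac1{1-\varepsilon}.
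\]
For each $k$ we have $C_{1+s}(S_k)\le\log|\cX|$, and $C_{1+s}(S_k)\to C(S_k)$ as $s\to0$. So the supremum converges to $\max_kC(S_k)/k$. Let $n\to\infty$ and then $s\to0$.
\end{proof}

Since $C(S_1)=0$, the optimal number of repetitions is at least two.

\section{Summary and discussion}

We determined the Stein exponent of non-demolition hypothesis testing for every pair of faithful finite-dimensional states. It has a single-letter formula, although one copy of a generic pair reveals nothing, and it is unaffected by any subexponential relaxation of the constraint in operator order. In the exact case we found the Hoeffding exponent, the second order term, and the capacity of generic classical-quantum channels.

Several questions remain open. We have not estimated the constant $t$ in Theorem~\ref{thm:converse}, and we do not know the exponent as a function of $\kappa$ when $R_n=\e^{n\kappa}$. For disturbance measured in trace distance, Remark~\ref{rem:trace} identifies the two extreme regimes but not the transition between them. Finally, Theorem~\ref{thm:channel} assumes exact preservation, and it would be interesting to know whether that capacity is also stable under a subexponential relaxation.

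\appendix

\section{Proof of Theorem~\ref{thm:second}}\label{app:second}

We first show that, for $\lambda$ distributed according to $p_n$,
\begin{equation}\label{eq:clt}
\frac1{\sqrt n}\Big(\log\frac{p_n(\lambda)}{q_n(\lambda)}-n\Dnd\Big)\longrightarrow\xi\qquad\text{in distribution}.
\end{equation}
Random matrix limits for highest weights are well known \cite{Jo01,ITW01,Ku02,CS09}. We include a short derivation of the version that we need.

\emph{Step 1: passing to $\fl$.} The algebra $\fl$ is spanned by $\ft$ and the root spaces with $\gamma(A)=0$, and it inherits its positive roots from $\fg$. Let $\cV'_\nu$ be its irreducible module of highest weight $\nu$. The $\fl$-isotypic projections on $\cH^{\otimes n}$ commute with the $\Pi_\lambda$. Let $(\lambda,\nu)$ be the outcome of measuring both families in the state $\rho_n$. Since $A$ is central in $\fl$, the state $\rho_n$ acts as the scalar $\e^{\nu(A)}$ on the component $\nu$. By \eqref{eq:char},
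\[
\mathbb{P}\big((\lambda-\nu)(A)\ge u\big)\le N_n\e^{-u}.
\]
Let $\mathfrak{u}$ be the sum of the root spaces with $\gamma(A)<0$, and $\mathcal{U}(\mathfrak{u})$ its enveloping algebra. By the Poincar\'e--Birkhoff--Witt theorem, $\cV_\lambda$ is a quotient of $\mathcal{U}(\mathfrak{u})\otimes\cV'_\lambda$ as an $\fl$-module. Every highest weight in this tensor product is $\lambda$ plus a weight of $\mathcal{U}(\mathfrak{u})$. So $\lambda-\nu$ is a sum of roots with $\gamma(A)>0$, and $|(\lambda-\nu)(\hat B)|$ is at most a constant times $(\lambda-\nu)(A)$. Using \eqref{eq:char} again, with probability tending to one,
\begin{equation}\label{eq:llr}
\log\frac{p_n(\lambda)}{q_n(\lambda)}=\nu(A-\hat B)+O(\log n).
\end{equation}

\emph{Step 2: the limit law.} Extend functionals on $\ft$ to $\fl_{sa}$ by Hilbert--Schmidt orthogonal projection onto $\ft$, and let $\delta$ be half the sum of the positive roots of $\fl$. Kirillov's character formula \cite{Ki04} states that
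\[
j(X)\,\frac{\tr_{\cV'_\nu}\e^{iX}}{\dim\cV'_\nu}=\int_L\e^{i(\nu+\delta)(UXU^*)}\,\mathrm{d}U,\qquad X\in\fl_{sa},
\]
where $\mathrm{d}U$ is the Haar probability measure, and $j$ is continuous, independent of $\nu$, with $j(0)=1$. Let $U$ be Haar distributed on $L$ and independent of $\nu$, and define the random linear functional
\[
G_n(X):=n^{-1/2}\big((\nu+\delta)(UXU^*)-n\tr\rho X\big).
\]
Because $\rho_n$ is scalar on each $\fl$-isotypic component, the expectation of the normalized character above is $(\tr\rho\,\e^{iX})^n$. Hence
\[
\mathbb{E}\,\e^{iG_n(X)}=j(X/\sqrt n)\Big(\tr\rho\,\e^{i(X-\tr\rho X)/\sqrt n}\Big)^n\longrightarrow\mathbb{E}\,\e^{iG(X)},
\]
and $G_n\to G$ in distribution.

The group $L$ commutes with $\rho$ and $A$. Both $\nu+\delta$ and $\hat B$ are dominant for $\fl$, so Kostant's convexity theorem \cite{Ko73} gives $\max_{U'\in L}(\nu+\delta)(U'\hat BU'^*)=(\nu+\delta)(\hat B)$. Therefore
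\[
\min_{U'\in L}G_n\big(A-U'\hat BU'^*\big)=n^{-1/2}\big((\nu+\delta)(A-\hat B)-n\Dnd\big).
\]
The continuous mapping theorem and \eqref{eq:llr} now yield \eqref{eq:clt}.

\emph{Step 3: the optimal error.} Let $F_n(x)$ be the $p_n$-probability that $\log(p_n/q_n)\le x$. If $F_n(x)\le\varepsilon$, the likelihood ratio test gives $\beta_n^1(\varepsilon)\le\e^{-x}$. For every $x$, restricting an arbitrary test to the same event gives $\beta_n^1(\varepsilon)\ge\e^{-x}(F_n(x)-\varepsilon)$.

The variable $\xi$ is a continuous function of a Gaussian vector, so its law has connected support. Thus $\mathbb{P}(\xi\le\xi_\varepsilon-\eta)<\varepsilon<\mathbb{P}(\xi<\xi_\varepsilon+\eta)$ for every $\eta>0$. Use the first bound with $x=n\Dnd+\sqrt n(\xi_\varepsilon-\eta)$ and the second with $x=n\Dnd+\sqrt n(\xi_\varepsilon+\eta)$. By \eqref{eq:clt}, letting $n\to\infty$ and then $\eta\to0$ proves the theorem.\qed

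\end{document}
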